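# The Worst-Case Cost of Computing Supremal Relatively Observable Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Wonham compute the supremal relatively observable sublanguage of a regular specification by iterating an operator on languages. We determine the worst-case cost of this iteration in terms of the number $N$ of states of the plant–specification product. Over a fixed alphabet of nine events, the iteration can take $2^{N-o(N)}$ rounds while all but three of its iterates need $3^{N-o(N)}$ deterministic states each, even though the limit is empty. Matching upper bounds show that the worst-case total size of the iterates is $6^{N\pm o(N)}$. The example refutes the proposition on which the original convergence proof rests, and our upper bounds supply a new proof. Moreover, we compute the supremal sublanguage, with or without controllability, in expected time $2^N\mathrm{poly}(N)$ for a fixed alphabet. The base 2 is optimal when the output is a deterministic automaton. Finally, deciding whether the supremal sublanguage is empty is EXPTIME-complete, already with three events, all controllable.

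## I. Introduction

In [1], Cai, Zhang and Wonham introduced *relative observability*, a condition between the observability and normality of [3] that is preserved by unions. In [2] they described the supremal relatively observable sublanguage $\sup\mathcal O(C)$ of a specification $C$ as the greatest fixpoint of an operator $\Omega$. They proposed to compute it by the iteration $K_0=C$, $K_{j+1}=\Omega(K_j)$, each round of which can be assembled from standard automaton constructions. Their analysis bounds the size of the limit. It does not give the worst-case number of rounds, or say what is lost by computing in this way.

In this paper we answer both questions. Let $N$ be the number of states that the prefixes of $C$ reach in the product of the minimal automata for the plant and the specification. The worst-case behavior is as follows.

| Quantity | Upper bound | Lower bound (nine events) |
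|---|---|---|
| Number of rounds | $(\lvert\Sigma\rvert+1)2^N$ | $2^{N-O(\sqrt N)}$ |
| Deterministic states of one iterate | $N3^N+1$ | $3^{N-O(\sqrt N)}$ |
| Deterministic states of all iterates together | $O(\lvert\Sigma\rvert N6^N)$ | $6^{N-O(\sqrt N)}$ |

One family of examples attains all three lower bounds. The third applies to every implementation that builds a deterministic automaton for each iterate, even if it minimizes after every operation.

The base 3 has a consequence for the theory. The convergence proof in [2] rests on its Proposition 4, which says that every iterate is supported by one congruence of subset-construction type. That proposition is false. An iterate may have to remember whether a state is unreachable under the current observation, reachable only by surviving strings, or reachable by a removed string. The convergence theorem of [2] and its bound on the size of the limit remain true, and we prove them by a different argument.

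Moreover, we show how far the computation can be improved. A pruning algorithm finds the supremal controllable and relatively observable sublanguage in expected time $O(|\Sigma|N^52^N)$. This lowers the base from 6 to 2, and no algorithm with a deterministic automaton as output can lower it further. Finally, we prove that emptiness of $\sup\mathcal O(C)$ is EXPTIME-complete. The difficulty therefore persists when the output is a single bit.

The closest earlier work, besides [2], is the automaton-based algorithm of [1] and the exponential-time algorithm of Alves, Carvalho and Basilio [4]. Masopust [5] proved an exponential state lower bound for a different object, the infimal observable superlanguage. We know of no earlier lower bound on the iteration of [2], and no earlier classification of the emptiness problem.

Several of our tools are borrowed. Running a binary counter inside a subset construction is a known device; see Ryzhikov [6] and the work surveyed there. Pruning the product of an automaton with its observer goes back to Cho and Marcus [7] and is used in [1]. Our running time relies on the data structure of Bernstein, Probst and Wulff-Nilsen [8]. The hardness proof simulates alternation [9] in the manner of Reif [10], with one small automaton per tape cell as in Kozen [11].

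Section II recalls the iteration and proves the upper bounds. Section III proves the lower bounds. Section IV treats the pruning algorithm and the emptiness problem. Section V gives examples, and Section VI concludes. Numbered results of [2] refer to its arXiv version of September 2016.

## II. The Fixpoint Iteration and Upper Bounds on Its Cost

In this section we restate the operator of [2] in a convenient form, and then bound the number and the size of its iterates.

### A. Relative Observability and the Operator $\Omega$

Let $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ be a finite event set, and let $P:\Sigma^*\to\Sigma_o^*$ erase the unobservable events. We call $Ps$ the *observation* of $s$ and write $[s]=P^{-1}P\{s\}$. The prefix closure of a language $K$ is $\overline K$. The number of its Nerode classes, that is, the size of its minimal complete deterministic automaton, is $\|K\|$.

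Throughout, $M$ is the marked behavior of the plant and $\emptyset\ne C\subseteq M$ is the specification. Both are regular. Put $H:=\overline C\cap M$. A language $K\subseteq C$ is *$C$-observable* [1] if, whenever $Ps=Ps'$ and $\sigma\in\Sigma$,

(i) $s\sigma\in\overline K,\ s'\in\overline C,\ s'\sigma\in\overline M\ \Rightarrow\ s'\sigma\in\overline K$;

(ii) $s\in K,\ s'\in H\ \Rightarrow\ s'\in K$.

The union of all such languages is again $C$-observable and is denoted $\sup\mathcal O(C)$.

For $w\in\Sigma_o^*$ and $\sigma\in\Sigma$ define

$$D(w,\sigma):=\{t\sigma\in\overline M \mid t\in\overline C,\ Pt=w\}.$$

The pair $(w,\sigma)$ is *safe for $K$* if $D(w,\sigma)\subseteq\overline K$. The *steps* of a string $s$ are the pairs $(Pt,\sigma)$ such that $t\sigma$ is a prefix of $s$. For $K\subseteq C$, the operators of [2] are

$$F(K)=\{s\in\overline K\mid \text{every step of } s \text{ is safe for } K\},$$

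$$\Omega(K)=\{s\in H\mid [s]\cap H\subseteq K\cap F(K)\}. \tag{1}$$

Thus $\Omega(K)$ is the supremal sublanguage of $K\cap F(K)$ that is normal with respect to $H$. The language $F(K)$ is prefix-closed, so $\overline{\Omega(K)}\subseteq F(K)$.

The sequence $K_0=C$, $K_{j+1}=\Omega(K_j)$ is descending. Let $J$ be the least $j$ with $K_j=K_{j+1}$. If $J$ is finite, then $K_J=\sup\mathcal O(C)$ by [2, Proposition 3]. That result does not depend on Proposition 4 of [2].

Let $\xi(s)$ be the pair of Nerode classes of $s$ with respect to $M$ and $C$. It determines $\xi(st)$, and the membership of $st$ in $M,\overline M,C,\overline C$, for every $t$. Our size parameter is

$$N:=|X|,\qquad X:=\xi(\overline C).$$

Always $N\le\|M\|\cdot\|C\|$. If $C$ is accepted by an $n$-state subautomaton of a deterministic automaton for $M$, then $N\le n$.

### B. Upper Bounds

The *entry strings* of an observation are given by $I(\epsilon):=\{\epsilon\}$ and $I(w\sigma):=D(w,\sigma)\cap\overline C$ for $\sigma\in\Sigma_o$. A string of $\overline C$ whose observation begins with $w$ has exactly one prefix in $I(w)$.

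Put $S(w):=\xi(I(w))$. For $S\subseteq X$, let $U(S)$ be the set of states of $X$ reachable from $S$ by unobservable strings. Then

$$U(S(w))=\{\xi(t)\mid t\in\overline C,\ Pt=w\}, \tag{2}$$

and $S(w\sigma)$ is determined by $S(w)$ and $\sigma$. Call $w$ *$j$-intact* if $\emptyset\ne I(w)\subseteq\overline{K_j}$.

**Lemma 1.** *Let $w,w'$ be $j$-intact with $S(w)=S(w')$. If $s\in I(w)$, $s'\in I(w')$ and $\xi(s)=\xi(s')$, then $st\in K_j\Leftrightarrow s't\in K_j$ for all $t$. Consequently, for all $v\in\Sigma_o^*$, the pair $(wv,\sigma)$ is safe for $K_j$ if and only if $(w'v,\sigma)$ is.*

*Proof.* Call $s,s'$ *partners*. Every entry string of $w$ has a partner, and so does every entry string of $w'$. Replacing a prefix by a partner sends $D(wv,\sigma)$ into $D(w'v,\sigma)$, and $H\cap P^{-1}(wv)$ into $H\cap P^{-1}(w'v)$. The same holds in the other direction. By the first assertion, this replacement preserves membership in $\overline{K_j}$. So the second assertion follows from the first.

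We prove the first by induction on $j$, the case $j=0$ being clear. Let $w,w'$ be $(j+1)$-intact. Then they are $j$-intact, and all their entry strings lie in $\overline{K_{j+1}}\subseteq F(K_j)$. Hence all steps of $s$ and $s'$ are safe for $K_j$. By induction, the remaining steps of $st$ are safe if and only if those of $s't$ are. Replacement by a partner therefore preserves membership in $K_j\cap F(K_j)$. By (1), it preserves membership in $K_{j+1}$. $\square$

Let $\checkmark$ be a new symbol. The *table* $E_j$ consists of the following pairs, where $w$ ranges over the $j$-intact observations:

- $(S(w),\sigma)$, if $(w,\sigma)$ is safe for $K_j$;
- $(S(w),\checkmark)$, if $H\cap P^{-1}(w)\subseteq K_j$.

By Lemma 1, each condition has the same truth value for all $j$-intact $w$ with a given $S(w)$. Clearly $E_{j+1}\subseteq E_j$. Call $t\in\overline C$ *$j$-permitted* if $(S(w),\sigma)\in E_j$ for every step $(w,\sigma)$ of $t$.

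**Lemma 2.** *A string $s\in H$ belongs to $K_{j+1}$ if and only if $(S(Ps),\checkmark)\in E_j$ and every string of $[s]\cap H$ is $j$-permitted.*

*Proof.* If $K_j=\emptyset$, then $E_j=\emptyset$ and both conditions fail. Otherwise $\epsilon\in F(K_j)$.

For every $t\in F(K_j)$, the observation $Pt$ is $j$-intact. Indeed, either $Pt=\epsilon$, or the last observable step of $t$ is safe. So for such $t$ and for $t\sigma\in\overline C$,

$$t\sigma\in F(K_j)\iff (Pt,\sigma)\text{ is safe for }K_j\iff (S(Pt),\sigma)\in E_j.$$

By induction on length, $F(K_j)$ is the set of $j$-permitted strings. For $s\in F(K_j)$, intactness also shows that $[s]\cap H\subseteq K_j$ if and only if $(S(Ps),\checkmark)\in E_j$. Now apply (1). $\square$

**Theorem 1.** *For regular $M$ and $C$, we have $J\le(|\Sigma|+1)2^N$ and $\|K_j\|\le N3^N+1$ for every $j$.*

*Proof.* The tables descend, and $|E_0|\le(|\Sigma|+1)(2^N-1)$. Hence $E_j=E_{j+1}$ for some $j\le|E_0|$. Lemma 2 then gives $K_{j+1}=K_{j+2}$, which proves the bound on $J$.

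Next, $\|K_0\|\le N+1$. Fix $j\ge0$. Let $B(w)\subseteq S(w)$ be the set of states reached by entry strings of $w$ that are not $j$-permitted. Let $B'(w)$ be the set of states reached by strings of $\overline C\cap P^{-1}(w)$ that are not $j$-permitted.

A state of $X$ lies in $B'(w)$ exactly when it is reachable in one of two ways: from $B(w)$ by an unobservable string, or from $S(w)$ by an unobservable string containing an event $\sigma$ with $(S(w),\sigma)\notin E_j$. Thus $(S(w),B(w))$ determines $B'(w)$.

For observable $\sigma$, we have $B(w\sigma)=S(w\sigma)$ if $(S(w),\sigma)\notin E_j$. Otherwise $B(w\sigma)$ is the set of $\sigma$-successors of $B'(w)$ in $X$.

So along $\overline C$ the triple $(\xi(s),S(Ps),B(Ps))$ is updated deterministically. By Lemma 2 it determines whether $s\in K_{j+1}$. There are at most $N3^N$ triples, and one more state handles the strings outside $\overline C$. $\square$

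## III. Matching Lower Bounds

We now construct examples that reach both bounds of Theorem 1 at once. The observations drive a binary counter that must eventually get stuck. Each round of the iteration moves the obstruction back by one event. Just before the obstruction an unobservable event becomes unsafe, and the strings that used it can write a third symbol on the counter's tape.

### A. Construction

Fix $h\ge2$. Put $\ell_1=h$, $\ell_2=h+1$ and $L=h(h+1)$. The events are

$$\Sigma_o=\{\#,a,b,c_1,c_2,k_1,k_2\},\qquad \Sigma_{uo}=\{u,g\}.$$

We call $c_1,c_2$ *clears* and $k_1,k_2$ *keeps*. Write $A=\{a,c_1,c_2,k_1,k_2\}$ and $A'=A\cup\{b\}$.

The deterministic automaton $\mathbf G_h$ has initial state $i_1$ and exactly the following transitions.

1. *Start.* $i_1\xrightarrow{u}i_2\xrightarrow{u}\cdots\xrightarrow{u}i_5$. The event $\#$ takes $i_1,\dots,i_5$ to $\mathit{free},\,p_{1,0},\,p_{2,0},\,z,\,z_1$, respectively.
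2. *Tape.* $q_m\xrightarrow{A'}q_{m-1}$ for $2\le m\le L$. Also $q_1\xrightarrow{k_1,k_2}q_L$ and $q_1\xrightarrow{a}\bot$.
3. *Clocks.* For $\nu\in\{1,2\}$ and $m\in\mathbb Z/\ell_\nu\mathbb Z$, we have $p_{\nu,m}\xrightarrow{A}p_{\nu,m+1}$, except that $p_{\nu,0}\xrightarrow{c_\nu}\bot$ and $p_{\nu,-1}\xrightarrow{k_\nu}\bot$.
4. *Modes.* From $\mathit{free}$ and from $\mathit{lock}$, a keep leads to $\mathit{lock}$, the event $a$ to $\mathit{free}$, and the event $b$ to $\mathit{play}$. A clear leads from $\mathit{free}$ to $\mathit{free}$ and from $\mathit{lock}$ to $\bot$. Also $\mathit{play}\xrightarrow{A'}\mathit{play}$.
5. *First writer.* $\mathit{free},\mathit{lock},\mathit{play}\xrightarrow{u}r\xrightarrow{a}q_L$.
6. *Look-ahead.* $z\xrightarrow{A}z$ and $z\xrightarrow{g}z_2\xrightarrow{A}z_1\xrightarrow{A}z_0$.
7. *Second writer.* $\mathit{free},\mathit{lock}\xrightarrow{g}d_0\xrightarrow{b}d$. Also $d\xrightarrow{A'}d$ and $d\xrightarrow{g}r'\xrightarrow{b}q_L$.

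Let $C$ consist of the strings that lead to a tape state, a clock state, a mode state, $z$ or $z_0$. Let $M$ consist of $C$ and the strings that lead to $\bot$.

Every state other than $\bot$ can reach a state accepting for $C$. Hence $\overline M-\overline C$ is the set of strings leading to $\bot$, and $H=C$. Counting the states other than $\bot$ gives

$$N\le L+2h+17. \tag{3}$$

A *token at* $w\in A'^*$ is a string of $\overline C$ with observation $\#w$. We say that the token is *in* the state it reaches. The word $w$ is *legal* if no string leading to $\bot$ has a prefix of $\#w$ as its observation. Legal words form a prefix-closed set, and appending $b$ preserves legality. Let $\Lambda$ be the set of legal words in $A^*$.

The *contents* of the tape at $w$ is the word in $\{0,1\}^L$ whose $m$th bit is 1 if and only if some token at $w$ is in $q_m$. Initially it is $0^L$. Each letter of $A$ removes the first bit and appends a new last bit. A keep appends the removed bit, and a clear appends 0. The letter $a$ is legal only if the removed bit is 0, and it appends 1.

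**Lemma 3.** *The set $\Lambda$ is finite, and its longest words have length $T\ge L(2^L-1)$.*

*Proof.* Let $w\in\Lambda$. Since $\ell_1$ and $\ell_2$ are coprime, the clocks allow some clear after $w$ if and only if $|w|\not\equiv0\pmod L$. They allow some keep if and only if $|w|\not\equiv-1\pmod L$. The modes forbid a clear immediately after a keep. Apart from the test made by $a$, there are no other restrictions.

Cut a word of $\Lambda$ into *sweeps* of $L$ letters. The $m$th letter of a sweep reads the $m$th bit of the old contents and writes the $m$th bit of the new contents.

A complete sweep does not start with a clear, does not end with a keep, and has no clear directly after a keep. It therefore contains a letter that is not a keep, and the first such letter is $a$. So the sweep strictly increases the contents, read as a binary number with the most significant bit first. There can be at most $2^L-1$ complete sweeps, and $\Lambda$ is finite.

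Conversely, suppose the contents is $y01^m$ at the start of a sweep. Then $|y|$ keeps, followed by $a$ and $m$ clears, form a legal sweep when the indices are chosen to suit the clocks. It produces $y10^m$. Thus $2^L-1$ consecutive sweeps are possible. $\square$

For a legal word $w$ whose longest $b$-free prefix is $w_0$, define its *height* by

$$\operatorname{ht}(w):=\max\{|v| \mid w_0v\in\Lambda\}.$$

Height does not increase when a word is extended. The prefixes of a longest word of $\Lambda$ take every height from $0$ to $T$.

Call $w$ *clean* if no token at $w$ that belongs to $C$ has visited $d_0$. All words of $\Lambda$ are clean.

### B. Main Result

The iterates can be written down exactly.

**Proposition 1.** *For every $j\ge1$, we have $K_j=C\cap P^{-1}(\#V_j)$. Here $V_1$ is the set of legal words, and for $j\ge2$,*

$$V_j=\{w\text{ legal}\mid \operatorname{ht}(w)\ge j,\ \text{ or }\operatorname{ht}(w)=j-1\text{ and }w\text{ is clean}\}.$$

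We defer the proof to Subsection III-C and first derive the main result.

**Theorem 2.** *For every $h\ge2$ and $L=h(h+1)$, the languages of $\mathbf G_h$ satisfy $N\le L+2h+17$ and $\sup\mathcal O(C)=\emptyset$, while*

$$J\ge L(2^L-1)+2,\qquad \|K_j\|\ge3^L\quad(2\le j\le J-1).$$

*Consequently, over this nine-event alphabet, the maxima of $J$, $\max_j\|K_j\|$ and $\sum_{j\le J}\|K_j\|$ over all regular instances with $N\le n$ are, respectively,*

$$2^{\,n\pm O(\sqrt n)},\qquad 3^{\,n\pm O(\sqrt n)},\qquad 6^{\,n\pm O(\sqrt n)}.$$

*Proof.* By Proposition 1, $\epsilon\in V_{T+1}$ and $V_{T+2}=\emptyset$. So $K_{T+1}\ne\emptyset=K_{T+2}$. Hence $J=T+2$ and $\sup\mathcal O(C)=\emptyset$, and Lemma 3 gives the bound on $J$.

Fix $j$ with $2\le j\le T+1$, and choose $w_0\in\Lambda$ of height $j-1$. Abbreviate $c=c_1$ and $k=k_1$. For $y=y_1\cdots y_L\in\{a,b,c\}^L$ put

$$w_y:=w_0\,b\,c^L\,y.$$

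After the first $b$, tokens can be only in $\mathit{play}$, $d$, $r$, $r'$ and the tape states. The only remaining way to become illegal is to apply $a$ when $q_1$ is occupied.

The block $c^L$ empties the tape, and $q_1$ is then empty before each letter of $y$. So $w_y$ is legal. At $w_y$, the state $q_m$ holds

- no token, if $y_m=c$;
- a token that has not visited $d_0$, and no other kind, if $y_m=a$;
- a token that has visited $d_0$, if $y_m=b$.

For $v\in A'^*$, the string $\#w_yv$ leads to $\mathit{play}$ and so lies in $C$. By Proposition 1, it lies in $K_j$ if and only if $w_yv$ is legal and clean.

The word $c^{m-1}kc^{L-m}$ discards all tape tokens except those that were in $q_m$. The word $c^{m-1}ac^{L-m}$ is legal exactly when $q_m$ was empty, and it then leaves on the tape only a token from the first writer. Therefore

$$\#w_y\,c^{m-1}kc^{L-m}\in K_j\iff y_m\ne b,$$

$$\#w_y\,c^{m-1}ac^{L-m}\in K_j\iff y_m=c. \tag{4}$$

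These tests recover $y$. The $3^L$ strings $\#w_y$ thus lie in different Nerode classes of $K_j$.

For large $n$, take the largest $h$ with $h^2+3h+17\le n$. Then $L=n-O(\sqrt n)$, which gives the three lower bounds. Theorem 1 gives the upper bounds. $\square$

Following [2], for a right congruence $\rho$, call $K'$ *$\rho$-supported on* $K$ if $\overline{K'}\subseteq\overline K$ and the following holds: any two strings of $\overline{K'}$ that are $\rho$-equivalent and Nerode equivalent for $K$ are also Nerode equivalent for $K'$.

**Corollary 1.** *For $\mathbf G_h$, suppose that $K_1$ is $\rho$-supported on $K_0$ and $K_2$ is $\rho$-supported on $K_1$. Then $\rho$ has at least $(3^L-1)/(N+1)$ classes.*

*Proof.* By the two assumptions, the Nerode class of $s\in\overline{K_2}$ for $K_2$ is determined by its $\rho$-class and its Nerode class for $C$. Hence $3^L\le\|K_2\|\le|\rho|\cdot\|C\|+1$, and $\|C\|\le N+1$. $\square$

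Proposition 4 of [2] asserts these support relations for a congruence with at most $n2^n$ classes, where $n$ is the number of values of $\xi$ on $\Sigma^*$. Here $n\le L+2h+19$, so the assertion fails for large $h$. It cannot be repaired by any congruence of index $(3-\varepsilon)^N$ with fixed $\varepsilon>0$. A small counterexample appears in Section V.

### C. Proof of Proposition 1

For $K_0=C$, a pair is unsafe exactly when its set $D$ contains a string leading to $\bot$. Only observable events lead to $\bot$. So $F(C)$ consists of the strings of $\overline C$ whose observation is $\epsilon$, or $\#w$ with $w$ legal. By (1), the formula holds for $j=1$.

Assume the formula for some $j\ge1$. Then $V_j$ contains only legal words of height at least $j-1$. It contains every legal word of height at least $j$, and every word of $\Lambda$ of height $j-1$. Below, "safe" means safe for $K_j$.

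*Claim 1. At every $w\in\Lambda$ there are tokens in $z_1$ and in $z_2$. For $m\in\{1,2\}$, a token in $z_m$ lies in $\overline{K_j}$ if and only if $\operatorname{ht}(w)\ge j-1+m$.*

There is always a token in $z$, and hence one in $z_2$. A token in $z_1$ comes from $i_5$ if $w=\epsilon$, and otherwise from $z_2$ at the preceding word. The continuations of a token in $z_m$ into $C$ are exactly the words $v\in A^m$. Some such $v$ has $wv\in V_j$ if and only if $\operatorname{ht}(w)\ge j-1+m$.

*Claim 2. If $w$ is legal and $\operatorname{ht}(w)\ge j$, then every token at $w$ that is not in $r$ or $z_2$ lies in $\overline{K_j}$.*

Tokens that belong to $C$ are in $K_j$. Tokens in $z_1$ occur only when $w\in\Lambda$, and Claim 1 covers them. Tokens in $d_0$, $d$ and $r'$ extend into $C$ by $bgb$, $gb$ and $b$, respectively. These extensions preserve legality and height, so they end in $K_j$.

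Now consider the observable step that produces the observation $\#w$, for legal $w$. Its set $D$ consists of the tokens at $w$ that end in an observable event. None of these is in $r$ or $z_2$, so the step is safe if $\operatorname{ht}(w)\ge j$. If instead $w\in\Lambda$ and $\operatorname{ht}(w)<j$, then the token in $z_1$ makes the step unsafe.

Apply the last statement to the longest $b$-free prefix of an observation. It follows that every string of $K_j\cap F(K_j)$ has an observation $\#w$ with $w$ legal and $\operatorname{ht}(w)\ge j$.

Conversely, let $s\in C$ have such an observation $\#w$. All prefixes of $w$ have height at least $j$ and lie in $V_j$. Hence $s\in K_j$, and all observable steps of $s$ are safe. Its unobservable steps are of four kinds.

1. *A step $(\epsilon,u)$.* Each string of $D(\epsilon,u)$ extends by $\#$ to a token at $\epsilon$ that is not in $r$ or $z_2$. The step is safe by Claim 2.
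2. *A step $(\#w',u)$.* The string $s$ continues with $a$, so $w'a\in V_j$. Every string of $D(\#w',u)$ is in $r$ and extends by $a$ into $K_j$. The step is safe.
3. *A step $(\#w',g)$ with $w'\notin\Lambda$.* Every string of $D(\#w',g)$ is in $r'$. The step is safe by Claim 2.
4. *A step $(\#w',g)$ with $w'\in\Lambda$.* The set $D(\#w',g)$ consists of the tokens in $d_0$ and $z_2$. By Claims 1 and 2, the step is safe if and only if $\operatorname{ht}(w')\ge j+1$.

In the fourth case, suppose that $s$ moves to $z_2$. Then it continues with two letters of $A$, so $\operatorname{ht}(w')\ge\operatorname{ht}(w)+2$ and the step is safe. If $s$ moves to $d_0$, then it continues with $b$, so $\operatorname{ht}(w')=\operatorname{ht}(w)$.

Thus $s\notin F(K_j)$ if and only if $\operatorname{ht}(w)=j$ and $s$ visits $d_0$. By (1), $K_{j+1}=C\cap P^{-1}(\#V_{j+1})$. $\square$

## IV. Optimal Computation and the Emptiness Problem

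We now turn from the iteration to the problem that it solves, and include controllability. Let $\Sigma_u\subseteq\Sigma$ be the set of uncontrollable events. A language $K$ is *controllable* if $\overline K\Sigma_u\cap\overline M\subseteq\overline K$.

Write $\sup\mathcal{CO}(C)$ for the supremal controllable and $C$-observable sublanguage of $C$. The ambient language $C$ is held fixed. For $\Sigma_u=\emptyset$, this is $\sup\mathcal O(C)$.

### A. A Pruning Algorithm

Form a graph with a sink and the vertices $\gamma(t):=(S(Pt),\xi(t))$ for $t\in\overline C$. It has an edge $\gamma(t)\xrightarrow{\sigma}\gamma(t\sigma)$ whenever $t\sigma\in\overline C$. It also has an edge labeled $\checkmark$ from $\gamma(t)$ to the sink whenever $t\in C$.

Vertices with the same first component form a *layer*. By (2), every vertex in the layer of $\gamma(t)$ has the form $\gamma(t')$ with $Pt'=Pt$.

An event $\sigma$ is *possible* at $\gamma(t)$ if $t\sigma\in\overline M$, and $\checkmark$ is possible there if $t\in M$. As edges are deleted, a vertex is *live* if it can still reach the sink. An edge is *live* if it is present and its head is live. Apply the following rules until they delete nothing more.

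- **R1.** If a label $e\in\Sigma\cup\{\checkmark\}$ is possible at a vertex that has no live outgoing $e$-edge, delete all $e$-edges leaving the vertices of its layer.
- **R2.** If an edge of the original graph has a label in $\Sigma_{uo}$ and is not live, delete all edges leaving its head.
- **R3.** If an event $\sigma\in\Sigma_u$ is possible at a vertex that has no live outgoing $\sigma$-edge, delete all edges leaving that vertex.

Let $K^*$ be the set of strings $s$ such that the path labeled $s\checkmark$ from $\gamma(\epsilon)$ survives.

**Proposition 2.** $K^*=\sup\mathcal{CO}(C)$.

*Proof.* For $K\subseteq C$, write $\hat K$ for the prefix closure of $K\checkmark$. Conditions (i) and (ii) together say that

$$te\in\hat K,\quad t'\in\overline C,\quad Pt'=Pt,\quad e\text{ possible at }\gamma(t')\quad\Rightarrow\quad t'e\in\hat K. \tag{5}$$

First let $K$ be controllable and $C$-observable. We show that no edge used by $\hat K$ is deleted. Consider the first rule application that would delete such an edge, say the last edge of $te\in\hat K$. Just before it, all edges used by $\hat K$ are live.

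- For R1, the triggering vertex is $\gamma(t')$ with $Pt'=Pt$. By (5) it has a live $e$-edge.
- For R2, the triggering edge lies within one layer. It is therefore the last edge of some $t'\sigma\in\overline C$ with $P(t'\sigma)=Pt$ and $\gamma(t'\sigma)=\gamma(t)$. By (5), $t'\sigma e\in\hat K$, so this edge is live.
- For R3, controllability gives $t\sigma\in\overline K$, so the $\sigma$-edge is live.

Each case is a contradiction. Hence $K\subseteq K^*$.

Now consider the final graph. We claim that

$$t\in\overline C,\quad \gamma(t)\text{ live},\quad Pt\in P\overline{K^*}\quad\Rightarrow\quad t\in\overline{K^*}. \tag{6}$$

This is clear for $t=\epsilon$. For $t=t_1\sigma$, we show that the last edge of $t$ is live. If $\sigma$ is unobservable, this follows from R2, because $\gamma(t)$ still has an outgoing edge. If $\sigma$ is observable, some string of $\overline{K^*}$ has the step $(Pt_1,\sigma)$. So a $\sigma$-edge leaving the layer of $\gamma(t_1)$ survives, and the conclusion follows from R1. In both cases $\gamma(t_1)$ is live, and induction on length proves (6).

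Assume the premises of (5) for $K^*$. By R1, $\gamma(t')$ has a live $e$-edge. Then (6) gives $t'\in\overline{K^*}$, and hence $t'e\in\widehat{K^*}$. So $K^*$ is $C$-observable. By R3 it is controllable. $\square$

We use the following result [8, Theorem 1.1]. In a directed graph with $n$ vertices and $m$ edges, reachability from a fixed source can be maintained under edge deletions with constant query time and total expected update time $O(m\log^4n)$. The deletions may depend on the answers to earlier queries, but not on the internal random choices.

**Theorem 3.** *For regular $M$ and $C$, we have $\|\sup\mathcal{CO}(C)\|\le N2^N+1$. Given the product automaton on $X$, a deterministic automaton for $\sup\mathcal{CO}(C)$ can be computed in expected time $O(|\Sigma|N^52^N)$. Conversely, over nine events and with $\Sigma_u=\emptyset$, there are instances with $N\le n$ for which every such automaton has at least $2^{\,n-O(\sqrt n)}$ states.*

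*Proof.* The graph has at most $N2^N$ vertices besides the sink, so Proposition 2 gives the size bound. It has $m\le(|\Sigma|+1)N2^N$ edges and can be built within the stated time.

Apply [8] to the reversed graph, with the sink as source. After deleting an edge, query its tail. Whenever a vertex is found to have just ceased to be live, query the tails of its remaining incoming edges.

This finds every vertex that has just ceased to be live. Indeed, such a vertex has a path to the tail of the deleted edge, and all vertices on that path have also just ceased to be live. The total number of queries is $O(m)$.

A rule becomes applicable either initially or when an edge ceases to be live. R1 need be executed only once per layer and label, and R2 and R3 only once per vertex. Process the rules in a fixed order, so that the deletions depend only on the query answers. The expected time is then dominated by $O(m\log^4(N2^N+1))=O(|\Sigma|N^52^N)$.

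For the lower bound, remove $z,z_0,z_1,z_2,i_4,i_5$ from $\mathbf G_h$. Legality is unchanged, and again $K_1=C\cap P^{-1}(\#V_1)$. Without the look-ahead states, Claim 2 of Subsection III-C holds for $K_1$ at every legal word. The case analysis there shows that every step of every string of $K_1$ is safe for $K_1$. Hence $K_2=K_1=\sup\mathcal O(C)$. The tests (4) distinguish the $2^L$ strings $\#bc^Ly$ with $y\in\{a,c\}^L$. $\square$

Since $N\le\|M\|\cdot\|C\|$, Theorem 3 recovers the size bounds stated in Theorems 1 and 3 of [2].

### B. Complexity of Emptiness

The supremal normal sublanguage of $C$ is $C-P^{-1}P(M-C)$ [12]. It is empty if and only if $PC\subseteq P(M-C)$, which can be decided in polynomial space. Relative observability behaves differently, unless PSPACE equals EXPTIME.

**Theorem 4.** *Given deterministic automata for $M$ and $C$, deciding whether $\sup\mathcal{CO}(C)=\emptyset$ is EXPTIME-complete. It is EXPTIME-hard already for $\sup\mathcal O(C)$, with $\Sigma_o=\{0,1\}$ and $\Sigma_{uo}=\{u\}$.*

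*Proof.* For membership, run the pruning algorithm and recompute the live vertices after each deletion.

For hardness we use the equality of EXPTIME with alternating polynomial space [9]. Take an alternating machine together with an input. We may assume that it uses polynomially many cells, that all its computations halt, and that every nonhalting configuration has two transitions, numbered 0 and 1.

*Moves.* A *move* records a type $\beta\in\{0,1\}$, a control state, a head position, a scanned symbol and a transition. The available moves are as follows.

- An existential configuration offers both transitions with both types.
- A universal configuration offers transition $\beta$ with type $\beta$.
- An accepting halting configuration offers an idle move of each type.
- A rejecting halting configuration offers no move.

Let $W$ be the largest set of reachable configurations each of which has a move of each type into $W$. Since all computations halt, the machine accepts if and only if its initial configuration lies in $W$.

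There are polynomially many moves. Encode them by distinct binary *blocks* of a common logarithmic length $\ell\ge2$, each starting with the type of its move.

Store a configuration in *registers*: one for the control state and head position, and one for each cell. A register *admits* a block if the block encodes a move consistent with its value. It can then update its value from the block alone. A move is applicable exactly when every register admits it.

*The automaton.* It has three parts.

1. For each register, there are states recording its value and a partially read block. On completing a block, the register is updated if it admits the block. Otherwise the automaton moves to a state $\bot$ with no outgoing transitions.
2. There are transitions $y_\beta\xrightarrow{\beta}z_1\xrightarrow{0,1}\cdots\xrightarrow{0,1}z_\ell$, together with $z_{\ell-1}\xrightarrow{u}y_0'\xrightarrow{u}y_1'$ and $y_\beta'\xrightarrow{0,1}y_\beta$.
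3. A chain of start states, joined by $u$, begins at the initial state. The event $0$ leads from these states to $y_0$, to $y_1$, and to the initial state of each register, one target per start state.

Let $C$ consist of the strings leading to a register state or to $z_\ell$. Let $M$ also contain those leading to $\bot$. The construction takes polynomial time, and $\overline M-\overline C$ is the set of strings leading to $\bot$.

Call an observation a *boundary* if it consists of $0$ followed by complete blocks. The states $y_0,y_1$ are reached only at boundaries. At every boundary, each of them is reached by a string ending in an observable event.

*Acceptance implies nonemptiness.* Let $V$ be the set of prefixes of those boundaries that encode sequences of applicable moves staying in $W$. No string with observation in $V$ leads to $\bot$. So

$$K:=C\cap P^{-1}V=M\cap P^{-1}V,$$

and this language is nonempty.

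Every string of $\overline M\cap P^{-1}V$ extends into $K$. A string in a register state is already in $K$. From a state $z_m$, complete the current block within $V$. From $y_\beta$, choose a move of type $\beta$ into $W$. From $y_\beta'$ or a start state, one further observable event within $V$ leads to one of these cases.

Hence $\overline K=\overline M\cap P^{-1}V$. Conditions (i) and (ii) follow at once.

*Nonemptiness implies acceptance.* Let $K\ne\emptyset$ be $C$-observable. Then $0\in P\overline K$. By (i), $\overline K$ contains every string of $\overline M$ that ends in an observable event and has its observation in $P\overline K$.

Let $w\in P\overline K$ be a boundary. No prefix of $w$ is the observation of a string leading to $\bot$, so $w$ encodes a sequence of applicable moves. Moreover, the strings that reach $y_0$ and $y_1$ at $w$ lie in $\overline K$.

Every continuation from $y_\beta$ into $C$ reads at least one complete block, and the first block starts with $\beta$. So for both types $\beta$, some block of type $\beta$ extends $w$ to a boundary in $P\overline K$.

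The configurations reached at boundaries in $P\overline K$ therefore have the closure property that defines $W$. They include the initial configuration, so the machine accepts. Since EXPTIME is closed under complement, the theorem follows. $\square$

## V. Examples

### A. A Six-String Counterexample to the Support Proposition

Let $\Sigma_o=\{a,b,c\}$ and $\Sigma_{uo}=\{u,v\}$, and take

$$C=\{a,\ b,\ ac,\ bc,\ va,\ ub\},\qquad M=C\cup\{uu\}.$$

Here $H=C$. The only pair that is unsafe for $C$ is $(\epsilon,u)$, so $F(C)=\overline C-\{u,ub\}$. Since $ub\in[b]$, equation (1) removes $b$ as well:

$$K_1=\{a,\ va,\ ac,\ bc\}.$$

The congruence of [2, Proposition 4] identifies $s$ with $s'$ when $\xi(s)=\xi(s')$ and $\xi([s]\cap H)=\xi([s']\cap H)$. In this example $\xi(a)=\xi(b)$ and $\xi(va)=\xi(ub)$, so it identifies $a$ with $b$.

Both strings lie in $\overline{K_1}$, but $a\in K_1$ and $b\notin K_1$. Thus $K_1$ is not supported on $K_0$ by that congruence.

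The proof in [2] infers from $s\in\overline{K_1}$ that $[s]\cap H\subseteq\overline{K_1}$. This inference is valid for $s\in K_1$, but it fails here for $s=b$.

### B. The Size of the Gap

For $h=10$, the automaton $\mathbf G_h$ has 148 states, and $N\le147$. The iteration takes more than $2^{116}$ rounds. Each iterate from $K_2$ to $K_{J-1}$ has at least $3^{110}>2^{174}$ Nerode classes.

By Theorem 3, every supremal sublanguage with $N\le147$ has fewer than $2^{155}$ classes. The supremal sublanguage of this instance is empty and has one.

## VI. Conclusions

We have determined the worst-case growth rates of the fixpoint iteration for supremal relatively observable sublanguages. In terms of the product size $N$, the bases are 2 for the number of rounds, 3 for the size of an iterate, and 6 for the total size of the iterates. One family over nine events attains all three. The support proposition of [2] fails, but finite convergence of the $\Omega$-iteration and the stated size bounds for the supremal sublanguages survive.

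The supremal sublanguage itself can be computed in expected time with the optimal base 2, and its emptiness problem is EXPTIME-complete. Our tightness statements concern $N$, and we do not claim them for the possibly larger quantity $\|M\|\cdot\|C\|$. We have not analyzed the second iteration of [2], which alternates between the supremal controllable and supremal relatively observable operators.

## References

[1] K. Cai, R. Zhang and W. M. Wonham, "Relative observability of discrete-event systems and its supremal sublanguages," *IEEE Trans. Automatic Control*, vol. 60, 2015. arXiv:1306.2422.

[2] K. Cai, R. Zhang and W. M. Wonham, "Characterizations and effective computation of supremal relatively observable sublanguages," arXiv:1609.02251, 2016.

[3] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Information Sciences*, vol. 44, 1988.

[4] M. V. S. Alves, L. K. Carvalho and J. C. Basilio, "New algorithms for verification of relative observability and computation of supremal relatively observable sublanguage," *IEEE Trans. Automatic Control*, vol. 62, 2017.

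[5] T. Masopust, "Complexity of infimal observable superlanguages," *IEEE Trans. Automatic Control*, vol. 63, pp. 249–254, 2018.

[6] A. Ryzhikov, "On shortest products for nonnegative matrix mortality," arXiv:2405.19622, 2024.

[7] H. Cho and S. I. Marcus, "On supremal languages of classes of sublanguages that arise in supervisor synthesis problems with partial observation," *Mathematics of Control, Signals, and Systems*, vol. 2, 1989.

[8] A. Bernstein, M. Probst and C. Wulff-Nilsen, "Decremental strongly-connected components and single-source reachability in near-linear time," *Proc. STOC*, 2019. arXiv:1901.03615.

[9] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[10] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Computer and System Sciences*, vol. 29, 1984.

[11] D. Kozen, "Lower bounds for natural proof systems," *Proc. FOCS*, 1977.

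[12] R. D. Brandt, V. Garg, R. Kumar, F. Lin, S. I. Marcus and W. M. Wonham, "Formulas for calculating supremal controllable and normal sublanguages," *Systems & Control Letters*, vol. 15, 1990.
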